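# On the limits of proportional volume sampling for A-optimal design on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional volume sampling (PVS) turns a solution of the relaxed optimal design problem into a random design. Poinas and Bardenet bounded its expected A-efficiency from below in general design spaces. We determine, up to one logarithm, how far such a bound can be improved in a classical model. Consider trigonometric regression with $p$ parameters, $k\ge p$ runs, prior precision $\lambda I_p$ and uniform reference measure. We prove that the expected A-efficiency of PVS lies between $\delta$ and $C\delta\log(e/\delta)$, where $\delta=\max(k-p+1+\lambda,\sqrt{\lambda p})/(k+\lambda)$ and $C$ is absolute. The logarithm cannot be removed: when $k-p$ and $\lambda p$ are bounded, the exact order is $(\log p)/p$. For $\lambda=0$, we also show that restarts, a fixed smooth positive reference density and a small number of exchanges bring little improvement. The logarithm comes from two critical multiplicative chaos sums attached to a random unitary matrix.

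*Keywords:* Bayesian optimal design; volume sampling; circular unitary ensemble; multiplicative chaos.

## 1 Introduction

An experimenter with $k$ runs and $p$ regression parameters wants to place the runs so that the total variance of the estimate is small. Such A-optimal designs are hard to compute, but the problem becomes convex once the $k$ points are replaced by a measure of mass $k$. Proportional volume sampling (PVS) goes back from the measure to the points. It draws them from the measure, with a bias given by the determinant of the information matrix.

Poinas and Bardenet (2020) studied PVS with a prior in general design spaces. They guarantee an expected A-efficiency of $(k-p+1)/k$ without a prior, and of $k!/(k^p(k-p)!)$ with an invertible prior precision. They suggest that the second bound is not sharp. They also report that, in an example with $k=p$, thousands of draws fail to approach an optimal design.

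These guarantees compare PVS with the relaxed problem, and they pass from mean variance to mean efficiency by Jensen's inequality. If rare draws dominate the mean variance, PVS could be much better than its guarantee in the low-dimensional models used in practice.

In this paper, we examine this possibility for trigonometric regression, where the design space is a circle and the relaxation has no gap. Section 2 reviews earlier work. In Section 3, we first improve the Bayesian guarantee. We then show that, for the uniform reference measure, the improved guarantee is sharp up to one logarithmic factor, for every $k\ge p$ and every scalar prior precision. For nearly saturated designs with a very weak prior, we prove that this factor is really present. Finally, in the absence of a prior, we bound what can be gained by restarting PVS and exchanging points. Proofs are in the appendices.

## 2 Background and related work

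### 2.1 Optimal design and PVS

Let $\phi=(\phi_1,\dots,\phi_p)$ be regression functions on $\Omega$, and let $\Lambda\succeq0$ be the prior precision. For $X\in\Omega^k$ and a finite measure $\nu$, write
$$M(X)=\phi(X)^T\phi(X),\qquad G_\nu=\int\phi^T\phi\,d\nu .$$
An A-optimal design $X_\star$ minimizes $\operatorname{Tr}(M(X)+\Lambda)^{-1}$, and
$$A_{\rm eff}(X)=\frac{\operatorname{Tr}(M(X_\star)+\Lambda)^{-1}}{\operatorname{Tr}(M(X)+\Lambda)^{-1}}\in[0,1].$$
The relaxation minimizes $\operatorname{Tr}(G_\nu+\Lambda)^{-1}$ over measures of mass $k$.

Throughout, PVS means PVS conditioned on having $k$ points, that is, the law proportional to $\det(M(x)+\Lambda)\,d\nu^k(x)$.

### 2.2 The case of discrete design spaces

PVS is due to Nikolov et al. (2019) and Dereziński et al. (2018). The former obtain the ratio $k/(k-p+1)$ for $\Lambda=0$, and construct instances on which it is the gap of the relaxation. Such a gap does not bound the efficiency of PVS relative to an optimal exact design.

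Dereziński et al. (2020) and Tantipongpipat (2020) give Bayesian $(1+\varepsilon)$-approximations without repeated points. They need a budget of order $d/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon)$, where $d$ is an effective dimension in the first paper and $d=p$ in the second.

### 2.3 The case of continuous design spaces

For $\Lambda=0$, Dereziński et al. (2019) decompose PVS into a determinantal process and independent points, and compute the mean of $M(X)^{-1}$. Nouy and Michel (2023) and Belhadji et al. (2023) prove error bounds for approximation at related nodes. We need estimates in the opposite direction, showing that the variance is rarely small.

On the circle, the determinantal process is the circular unitary ensemble (CUE). Subcritical powers of its characteristic polynomial converge to multiplicative chaos; see Lambert and Najnudel (2024) and the references there. The powers $\pm2$ that arise below are critical. Critical chaos is linked to the CUE by Chhaibi and Najnudel (2019) and Lambert et al. (2026).

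A loss of order $\sqrt{\log p}$ at criticality is familiar from Aïdékon and Shi (2014) and Harper (2020). We need versions of it that are local, uniform in the scale, and valid for all negative moments. We prove these directly. We know of no published determination of the order of the A-efficiency of PVS in this model.

## 3 Proportional volume sampling on the circle

### 3.1 Definition

Let $\mathbb T$ be the unit circle, with uniform probability measure $dz$.

**Definition 3.1.** Let $p\ge3$ be odd, $k\ge p$ and $\lambda\ge0$. The *circular model* has $\Omega=\mathbb T$, $\Lambda=\lambda I_p$, $\nu=k\,dz$, and regression functions $1,\sqrt2\cos j\theta,\sqrt2\sin j\theta$ for $1\le j\le(p-1)/2$. We set
$$\delta=\frac{\max(k-p+1+\lambda,\sqrt{\lambda p})}{k+\lambda}\in[1/p,1].$$

Every measure of mass $k$ has a Gramian of trace $kp$. Both $\nu$ and $k$ equispaced points give $kI_p$. Hence $\nu$ solves the relaxation, there is no gap, and
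$$A_{\rm eff}(X)=\frac{p}{(k+\lambda)\operatorname{Tr}(M(X)+\lambda I)^{-1}}.\tag{3.1}$$

Write $\Delta(x)=\prod_{i<j}|x_i-x_j|$. The CUE is the law $\Delta(z)^2dz^p/p!$ on $\mathbb T^p$. We denote by $\|\cdot\|_r$ the $L^r$ norm of a random variable. The next statement is a form of the superposition property of Poinas and Bardenet.

**Proposition 3.2.** In the circular model, a PVS design $X$ can be coupled with a CUE sample $Z$ so that $I=\#(Z\setminus X)$ is independent of $Z$ and
$$\mathbb E I^2\le\lambda p,\qquad \|I\|_r\le C_r(1+\sqrt{\lambda p}),\qquad \mathbb P(I=0)\ge e^{-2\sqrt{\lambda p}}.$$
Moreover, $\mathbb E[I\mid X]=\lambda\operatorname{Tr}(M(X)+\lambda I_p)^{-1}$.

*Proof.* See Appendix A.

### 3.2 PVS and A-optimal designs

We start with an elementary improvement of the Bayesian guarantee, valid in any design space. It parallels a bound of Dereziński and Warmuth (2018) for a different sampler.

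**Proposition 3.3.** For any $\Omega$, $\phi$, $\Lambda\succeq0$ and any $\nu$ of mass $k\ge p$ with $G_\nu$ invertible, a PVS design satisfies
$$\mathbb E\,(M(X)+\Lambda)^{-1}\preceq\Big(\frac{k-p+1}{k}\,G_\nu+\Lambda\Big)^{-1}.$$

*Proof.* See Appendix B.

When $\nu$ solves the relaxation, the guarantee $(k-p+1)/k$ therefore holds for every prior. Our main result limits further improvement.

**Proposition 3.4.** For every $r\ge1$ there is $C_r$ such that, in the circular model and for all $p,k,\lambda$, a PVS design satisfies
$$\delta\le\mathbb E A_{\rm eff}(X)\le\|A_{\rm eff}(X)\|_r\le C_r\,\delta\log(e/\delta).$$

*Proof.* See Appendix C, which uses Proposition 3.6 below.

For example, take $\lambda=0$ and $k=(1+\varepsilon)p$ with $1/p\le\varepsilon\le1$. The expected efficiency is then $O(\varepsilon\log(e/\varepsilon))$, uniformly in $p$. The upper bound is attained when $\delta$ is of order $1/p$.

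**Proposition 3.5.** For every $b\ge0$ there are $c_b,C_b>0$ such that, in the circular model with $k-p\le b$ and $\lambda p\le b$, a PVS design satisfies
$$c_b\,\frac{\log p}{p}\le\mathbb E A_{\rm eff}(X)\le C_b\,\frac{\log p}{p}.$$

*Proof.* See Appendix D.

For $k=p$ and $\lambda=0$, the guarantee $1/p$ can thus be improved in this model by a factor of order $\log p$, and by no more.

The upper bounds rest on the following estimate. Let $e_m(Z)$ be the $m$-th elementary symmetric function of the eigenvalues of $M(Z)^{-1}$.

**Proposition 3.6.** For every $r\ge1$ there are an integer $m_r$ and a constant $C_r$ such that a CUE sample satisfies
$$\big\|e_m(Z)^{-1/m}\big\|_r\le C_r\,\frac{m^2}{p}\log\frac{ep}{m}\qquad(m_r\le m\le p/32).$$

*Proof.* See Appendix E. Let $\Phi(z)=\prod_j(z-z_j)$. A deterministic inequality separates $e_m(Z)$ into a factor built from $|\Phi|^2$ and one built from $|\Phi'(z_j)|^{-2}$. Each costs the square root of the logarithm.

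### 3.3 Restarts, exchanges and other reference measures

Poinas and Bardenet optimize the reference density, consider the best of many draws, and compare with exchange methods. We can bound a combination of these three remedies.

**Corollary 3.7.** In the circular model with $\lambda=0$, replace $\nu$ by a measure proportional to $e^fdz$, where $f\in C^1(\mathbb T)$ is real. Draw $n$ PVS designs. Select one and replace at most $s$ of its points, by any measurable rule depending on all the draws. For every $r\ge1$, the resulting design $X'$ satisfies
$$\mathbb E A_{\rm eff}(X')\le C_{r,f}\,n^{1/r}\,t\,\mathcal L\log\mathcal L,\qquad t=\frac{k-p+s+1}{p},\quad\mathcal L=3+\log^+\frac1t .$$

*Proof.* See Appendix F.

For fixed $f$ and $n$, a constant expected efficiency therefore requires $k-p+s$ to be at least of order $p$. With polynomially many draws, it still requires $k-p+s\ge p^{1-o(1)}$.

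## 4 Conclusion

In the circular model, the improved guarantee $\delta$ describes PVS up to a factor $\log(e/\delta)$. That factor is attained when $k-p$ and $\lambda p$ are bounded. The loss is due to the sampler alone, since the relaxation is exact.

We have not determined the exact power of the logarithm for $1/p\ll\delta\ll1$, and we do not treat higher-dimensional design spaces. Some restriction on the reference measure is necessary. For $k=p$ and $\lambda=0$, PVS from the measure on $p$ equispaced points returns an optimal design. Two solutions of the same relaxation can thus give efficiencies of orders $1$ and $(\log p)/p$.

## A Proof of Proposition 3.2

In the appendices, $c,C>0$ may change from line to line. They depend only on the moment order, unless stated otherwise.

For a finite measure $\mu$ on $\mathbb T$, the matrix $G_\mu$ is unitarily equivalent to the $p\times p$ Toeplitz matrix of $\mu$. Heine's formula gives
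$$\det G_\mu=\frac1{p!}\int\Delta(z)^2d\mu^p(z).\tag{A.1}$$
Let $\mu_X=\sum_{x\in X}\delta_x+\lambda\,dz$, whose Gramian is $M(X)+\lambda I_p$. Given $X$, draw $Z$ from the law proportional to $\Delta^2d\mu_X^p$. Differentiating (A.1) in $\lambda$ gives the formula for $\mathbb E[I\mid X]$.

The joint law of $(X,Z)$ is proportional to $\Delta(z)^2d\mu_x^p(z)\,dx$. Expand $\mu_x^p$, with $i$ coordinates drawn from $\lambda\,dz$ and the others matched to distinct points of $x$. In each term, $Z$ has the CUE law. Thus $Z$ is independent of $I$, and
$$\mathbb P(I=i)\propto\binom pi\frac{\lambda^i}{(k-p+i)!}.$$
It follows that $(i+1)^2\,\mathbb P(I=i+1)\le\lambda p\,\mathbb P(I=i)$. Summing gives $\mathbb EI^2\le\lambda p$. The probabilities at least halve at each step beyond $\sqrt{2\lambda p}$, which bounds $\|I\|_r$. Finally,
$$1\le\mathbb P(I=0)\sum_i\frac{(\lambda p)^i}{i!^2}\le\mathbb P(I=0)\,e^{2\sqrt{\lambda p}}.\qquad\square$$

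We record a further consequence of (A.1). For $u\in\mathbb T^{p-m}$, let $H(u)=\frac1{m!}\int_{\mathbb T^m}\Delta(u,y)^2dy$. Replace $\mu$ by $\mu+t\,dz$ and extract the coefficient of $t^m$:
$$\det(G_\mu)\,e_m(G_\mu^{-1})=\frac1{(p-m)!}\int H\,d\mu^{p-m}.\tag{A.2}$$
In particular,
$$e_m(Z)=\sum_{S\subset Z,\,|S|=m}\frac{H(Z\setminus S)}{\Delta(Z)^2},\qquad \mathbb E\,e_m(Z)=\frac1{m!}\binom pm.\tag{A.3}$$

## B Proof of Proposition 3.3

The statement is invariant under a change of basis, so assume $G_\nu=I$. Let $Y$ consist of $k$ independent points of law $\nu/k$, and put $a_j=k!/((k-j)!\,k^j)$. The Cauchy–Binet computation of Poinas and Bardenet (Appendices A and C) gives, for every symmetric $\Lambda$,
$$\mathbb E\det(M(Y)+\Lambda)=\sum_{j=0}^pa_j\,e_{p-j}(\Lambda).$$
Rotate so that $\Lambda=\operatorname{diag}(\lambda_i)$. Differentiating in $\Lambda$ shows that $\mathbb E\operatorname{adj}(M(Y)+\Lambda)$ is diagonal, with entries
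$$d_i=\sum_{S\not\ni i}a_{|S|}\prod_{j\notin S\cup\{i\}}\lambda_j .$$
Pairing $S$ with $S\cup\{i\}$ gives
$$\mathbb E\det(M(Y)+\Lambda)=\sum_{S\not\ni i}a_{|S|}\Big(\lambda_i+1-\frac{|S|}k\Big)\prod_{j\notin S\cup\{i\}}\lambda_j\ \ge\ \Big(\lambda_i+\frac{k-p+1}k\Big)d_i .$$
Adjugates of positive semidefinite matrices are positive semidefinite. Hence $\mathbb E(M(X)+\Lambda)^{-1}\preceq\operatorname{diag}(d_i)/\mathbb E\det(M(Y)+\Lambda)$, and the claim follows. $\square$

## C Proof of Proposition 3.4

Let $T=\operatorname{Tr}(M(X)+\lambda I_p)^{-1}$. Proposition 3.3 gives $\mathbb ET\le p/(k-p+1+\lambda)$. For $\lambda>0$, Proposition 3.2 gives $\mathbb ET=\mathbb EI/\lambda\le\sqrt{p/\lambda}$. Jensen's inequality and (3.1) yield $\mathbb EA_{\rm eff}\ge\delta$.

For the upper bound, we extend the volume sampling identity of Avron and Boutsidis (2013), which corresponds to $m=1$ and $\lambda=0$. Put $W=\lambda+k-p+I+m$. Every $u\subset Z$ of size $p-m$ satisfies $\mu_X(\mathbb T\setminus u)\le W$, and the points of $Z$ are distinct. Therefore (A.3) and (A.2) give
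$$\mathbb E\big[e_m(Z)W^{-m}\mid X\big]\le\frac{\binom pm}{p!\det G_{\mu_X}}\int H\,d\mu_X^{p-m}=\frac{e_m(G_{\mu_X}^{-1})}{m!}\le\frac{T^m}{m!^2}.$$
The function $x\mapsto x^{-r/m}$ is convex, and $W$ is independent of $Z$. With Proposition 3.6, we obtain
$$\|1/T\|_r\le m!^{-2/m}\,\|W\|_r\,\|e_m(Z)^{-1/m}\|_r\le C\,\frac{\|W\|_r}{p}\log\frac{ep}m .$$

If $\delta>1/(64m_r)$, the claim follows from $A_{\rm eff}\le1$. Otherwise, take $m=m_r\lceil\delta p\rceil\le p/32$. The definition of $\delta$ gives $k+\lambda\le2p$, and then $\|W\|_r\le C\delta p$. Since $A_{\rm eff}\le1/T$, the proof is complete. $\square$

## D Proof of Proposition 3.5

The upper bound follows from Proposition 3.4. For the lower bound we may assume that $p$ is large. On $\{I=0\}$ we have $Z\subset X$, hence $A_{\rm eff}(X)\ge1/((1+2b)e_1(Z))$. By Proposition 3.2, it suffices to prove
$$\mathbb P\big(e_1(Z)\le Cp/\log p\big)\ge1/4.\tag{D.1}$$

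We use a first moment with a barrier, in the manner of Harper (2020), and three published results.

* **(F1)** For real $f\in C^1(\mathbb T)$ of mean zero, $\mathbb E\exp\sum_jf(z_j)\le\exp\sum_{l\ge1}l|\hat f_l|^2$ (Johansson and Lambert, 2021, Lemma 2.3).
* **(F2)** The vector $(l^{-1/2}\sum_jz_j^l)_{1\le l\le p^{1/4}}$ is within total variation distance $C/p$ of a standard complex Gaussian vector (same paper, Proposition 1.2).
* **(F3)** Let $(S_i)$ have independent centered Gaussian increments with variances in $[1/20,20]$. For large $a$ and $n$, $\mathbb P(S_i\le a+3\log i\text{ for }1\le i\le n)\le Ca/\sqrt n$ (Harper, 2020, Probability Result 1).

**The barrier.** The index $i\ge1$ ranges over $2^i\le p^{1/4}$. Define
$$K_i(z)=2\operatorname{Re}\sum_{l=1}^{2^i}\frac{z^l}l,\qquad U_i(z)=\sum_{x\in Z}K_i(z\bar x),$$
and put $\beta_i=a+3\log i$ and $b_i=K_i(1)+\beta_i$. Let $\mathcal G$ be the set of configurations with $\sup|U_i|\le b_i$ for all $i$.

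By (F1), $\mathbb P(|U_i(z)|>b_i-1)\le C2^{-i}e^{-\beta_i}$ for each $z$. By Bernstein's inequality, $\sup|U_i|>b_i$ forces $|U_i|>b_i-1$ somewhere on a fixed grid of $C2^ib_i$ points. Thus
$$\mathbb P(Z\notin\mathcal G)\le C\sum_ib_ie^{-\beta_i}\le1/2$$
for a large absolute constant $a$.

**Moving one point.** In (A.3) with $m=1$, exchange the deleted point and the integration variable:
$$\mathbb E[e_1(Z)\mathbf 1_{\mathcal G}(Z)]=\mathbb E\sum_{y\in Z}\int\mathbf 1_{\mathcal G}\big((Z\setminus\{y\})\cup\{w\}\big)\,dw .$$
Suppose the indicator equals one. Evaluating the barrier at $w$ and at $y$ gives
$$\max\big(U_i(w),-U_i(y)\big)\le\beta_i+K_i(w\bar y)\qquad\text{for all }i.$$
Let $\mathcal E(y,w)$ be this event with $\beta_i+1$ in place of $\beta_i$. We also have $\sup|U_i|\le C\log p$, so $U_i$ and $K_i$ are $Cp^{1/4}\log p$-Lipschitz. Hence $\mathcal E(y',w)$ holds whenever $|y'-y|\le2\pi/\sqrt p$.

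Cut $\mathbb T$ into $\lceil\sqrt p\rceil$ equal arcs. The number of points in an arc is a sum of independent Bernoulli variables (Hough et al., 2006). By Chernoff's bound, all these numbers are at most $2\sqrt p$, except with probability at most $1/p$. Therefore
$$\mathbb E[e_1(Z)\mathbf 1_{\mathcal G}(Z)]\le1+Cp\iint\mathbb P(\mathcal E(y,w))\,dy\,dw.\tag{D.2}$$

**Two ballot events.** By (F2), at a cost $C/p$ we may take the $U_i(z)$ Gaussian, with $\operatorname{Cov}(U_i(z),U_j(z'))=K_{i\wedge j}(z\bar z')$. The classical bounds on cosine sums give
$$-2\le K_i(z)\le C+2\log\frac1{|1-z|}.$$
Let $g,g_1,g_2$ be $N(0,2)$ variables and let $S,S'$ be copies of $(U_i(1))_i$, all independent of each other and of $U$. Compare the vectors
$$\big(U_i(w)+g_1,\,-U_i(y)+g_2\big)_i\qquad\text{and}\qquad\big(S_i+g,\,S_i'+g\big)_i .$$
They have equal variances, and every covariance of the first is at most that of the second. Restrict to $g_1,g_2\le0$, apply Slepian's inequality, and then apply (F3) conditionally on $g$. This gives
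$$\mathbb P(\mathcal E(y,w))\le\frac{C\,(1+\log^2|w-y|)}{\log p}.$$
So (D.2) is at most $Cp/\log p$. Markov's inequality and $\mathbb P(Z\in\mathcal G)\ge1/2$ give (D.1). $\square$

## E Proof of Proposition 3.6

Put $\ell=2m\le p/16$ and $L=\log(ep/\ell)$. We assume throughout that $\ell$ is large in terms of $r$. Let $q_j=|\Phi'(z_j)|^{-2}$, and write $q_S$ for the product over a subset $S$. Cut $\mathbb T$ into $\ell$ equal arcs $J$, and define
$$Q=\sum_{S\subset Z,\,|S|=\ell}q_S\,\Delta(S)^2,\qquad P_J=\ell\int_J|\Phi|^2dz .$$
We prove the following three estimates:
$$e_m(Z)^{1/m}\ge c\,Q^{1/\ell}\prod_JP_J^{1/\ell},\tag{E.1}$$
$$\|Q^{-1/\ell}\|_r\le C\ell\sqrt L,\tag{E.2}$$
$$\Big\|\prod_JP_J^{-1/\ell}\Big\|_r\le C\,\frac{\ell\sqrt L}{p}.\tag{E.3}$$
The proposition then follows from the Cauchy–Schwarz inequality.

### E.1 The factorization (E.1)

For $x,y\in\mathbb T^m$, let
$$\mathcal C(x,y)=\frac{\Delta(x)^2\Delta(y)^2}{\prod_{a,b}|x_a-y_b|^2}=\frac{\Delta(x)^4\Delta(y)^4}{\Delta(x,y)^2}.$$
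Formula (A.3) reads
$$e_m(Z)=\sum_{|S|=m}\frac{q_S}{m!}\int\mathcal C(S,y)\prod_a|\Phi(y_a)|^2dy .$$
Hadamard's inequality gives $\Delta(S,y)^2\le\ell^\ell$. Hence
$$e_m(Z)\ge\ell^{-\ell}\Big(\sum_{|S|=m}q_S\Delta(S)^4\Big)\Big(\frac1{m!}\int\Delta(y)^4\prod_a|\Phi(y_a)|^2dy\Big).\tag{E.4}$$

*First factor.* If $x$ and $y$ interlace, then $\mathcal C(x,y)\ge(m/2)^{2m}$. To see this, write
$$\prod_a\frac{z-y_a}{z-x_a}=1+\sum_a\frac{\rho_a}{z-x_a}.$$
On $\mathbb T$, the left side is a constant times a real function of the angle. Its zeros and poles alternate, so the numbers $\rho_a/x_a$ share the same argument. Setting $z=0$ gives $\sum_a|\rho_a|\le2$. The same holds with $x$ and $y$ exchanged. The moduli of all $2m$ residues have product $1/\mathcal C(x,y)$, so the arithmetic–geometric mean inequality proves the claim.

Every $\ell$-subset of $Z$ splits into two interlacing $m$-subsets. The square of the first bracket in (E.4) is therefore at least $(m/2)^{2m}Q$.

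*Second factor.* Suppose $y$ has one point in every second arc. Then $\Delta(y)^2\ge(cm)^m$. Indeed, at the centers of these arcs, $\log\Delta^2$ equals $m\log m$ and has zero gradient. Along the segment from the centers to $y$, a pair at cyclic index distance $d$ contributes at least $-\pi^2/(2d^2)$ to the second derivative. The total is at least $-Cm$.

Apply this to the even arcs and to the odd arcs, and take the geometric mean. The second bracket in (E.4) is at least $(cm)^{2m}\ell^{-m}\prod_JP_J^{1/2}$. This proves (E.1).

### E.2 Orthogonal polynomials

We use the model of Killip and Nenciu (2004), in reversed order. Standard identities for orthogonal polynomials can be found in Simon (2005).

Let $\alpha_0,\dots,\alpha_{p-1}$ be independent and rotation invariant, with $|\alpha_{p-1}|=1$ and $\mathbb P(|\alpha_j|^2>t)=(1-t)^{j+1}$ for $j\le p-2$. Define
$$\Phi_0=1,\qquad \Phi_{n+1}=z\Phi_n-\bar\alpha_n\Phi_n^*,\qquad \Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)} .$$
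Put $\Phi=\Phi_p$, with zeros $Z\subset\mathbb T$. For $n<p$, the $\Phi_n$ are orthogonal for a probability measure $\sum_jw_j\delta_{z_j}$. Their squared norms are $h_n=\prod_{j<n}(1-|\alpha_j|^2)$.

**Lemma E.1.** The configuration $Z$ is a CUE sample. On an enlarged probability space, $w_j=h_{p-1}\xi_+q_j/\xi_j$, where the $\xi_j$ are independent standard exponential variables, independent of $Z$, and $\xi_+=\sum_j\xi_j$.

*Proof.* Killip and Nenciu (2004, Proposition 4.2) show the following. If $\alpha_j$ has density proportional to $(1-|\alpha_j|^2)^{p-2-j}$ for $j\le p-2$, then $(Z,w)$ has density proportional to $\Delta(Z)^2$ on $\mathbb T^p$ times the simplex.

Our law has density proportional to $h_{p-1}^p(\prod_{n<p}h_n)^{-2}$ with respect to theirs. Heine's formula, in sizes $p$ and $p-1$, gives
$$\prod_{n<p}h_n=\Delta(Z)^2\prod_jw_j,\qquad \frac1{h_{p-1}}=\sum_j\frac{q_j}{w_j}.$$
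Also $\prod_jq_j=\Delta(Z)^{-4}$. So our density of $(Z,w)$ is proportional to
$$\Delta(Z)^2\cdot\Big(\prod_j\frac{q_j}{w_j^2}\Big)\Big(\sum_j\frac{q_j}{w_j}\Big)^{-p}.$$
The variable $q_j/\xi_j$ has density $q_jx^{-2}e^{-q_j/x}$. Integrating out the sum of these variables shows that the factor after the dot, times $(p-1)!$, is the density of the normalized vector $(q_j/\xi_j)_j$. The formula for $1/h_{p-1}$ identifies the normalization. $\square$

On $\mathbb T$, put $B_n=z\Phi_n/\Phi_n^*$ and $\gamma_n=\alpha_nB_n$. Then $|B_n|=1$ and
$$|\Phi_{n+1}|=|\Phi_n|\,|1-\gamma_n|,\qquad B_{n+1}=zB_n\frac{1-\bar\gamma_n}{1-\gamma_n}.\tag{E.5}$$
Let $\mathcal F_n=\sigma(\alpha_j:j<n)$. For fixed $z$, the sequence $(\gamma_j(z))_{j\ge n}$ is independent of $\mathcal F_n$ and distributed as $(\alpha_j)_{j\ge n}$.

For $j\le p-2$, put $\mathsf p_j=(1-|\gamma_j|^2)/|1-\gamma_j|^2$. Gauss's hypergeometric sum gives
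$$\mathbb E(1-\gamma_j)^a(1-\bar\gamma_j)^b=\frac{\Gamma(j+2)\Gamma(j+2+a+b)}{\Gamma(j+2+a)\Gamma(j+2+b)}=e^{ab/j+O(j^{-2})},\tag{E.6}$$
$$\mathbb E\,\mathsf p_j^{\,s}=\frac{\Gamma(j+1+s)\Gamma(j+2-s)}{\Gamma(j+1)\Gamma(j+2)}=e^{s(s-1)/(j+1)+O((j+1)^{-2})}.\tag{E.7}$$
The first holds uniformly for bounded complex $a,b$ and large $j$. The second holds for $1\le s\le3/2$ and all $j\ge0$. In particular, $\mathbb E\,\mathsf p_j=1$.

### E.3 The estimate (E.2)

Let $\Pi_n=\prod_{j=n}^{p-2}\mathsf p_j$ and $\Sigma=\sum_{n<p}\Pi_n$. These functions on $\mathbb T$ do not depend on $\alpha_{p-1}$. Orthogonality gives
$$\frac1{w_j}=\sum_{n<p}\frac{|\Phi_n(z_j)|^2}{h_n},\qquad w_j|\Phi_{p-1}(z_j)|=h_{p-1}\sqrt{q_j}.$$
Together with Lemma E.1, these yield $\Sigma(z_j)=\xi_+/\xi_j$.

The weights $\pi(S)=w_S\Delta(S)^2/\prod_{n<\ell}h_n$ define a determinantal probability on the $\ell$-subsets of $Z$. Its inclusion probabilities are
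$$\pi_j=w_j\sum_{n<\ell}\frac{|\Phi_n(z_j)|^2}{h_n}=\frac{\sum_{n<\ell}\Pi_n(z_j)}{\Sigma(z_j)}.$$

Set $\sigma=1/(4\sqrt L)$ and $\varepsilon=\sigma/(3r)$, and consider
$$Y=Q^{-1}\sum_{|S|=\ell}q_S\Delta(S)^2\xi_S^{\varepsilon-1}.$$
We have $\mathbb EY=\Gamma(\varepsilon)^\ell\le\varepsilon^{-\ell}$. Lemma E.1 gives
$$QY\ge\Big(\frac{h_\ell}{h_{p-1}\xi_+}\Big)^\ell\sum_S\pi(S)\,\xi_S^\varepsilon .$$
By Jensen's inequality under $\pi$,
$$Q^{-1/\ell}\le Y^{1/\ell}\cdot\frac{h_{p-1}}{h_\ell}\,\xi_+^{1-\varepsilon}p^\varepsilon\cdot\exp\Big(\frac\varepsilon\ell\sum_j\pi_j\log\frac{\Sigma(z_j)}p\Big).$$
We bound the three factors in $L^{3r}$. The first has norm at most $1/\varepsilon$, because $\ell\ge3r$. The second has norm at most $C\ell$, because $\|\xi_+\|_\rho\le C_\rho p$ and
$$\mathbb E(h_{p-1}/h_\ell)^\rho=\prod_{j=\ell}^{p-2}\frac{j+1}{j+1+\rho}\le C_\rho(\ell/p)^\rho .$$
For the third, Jensen's inequality reduces the task to
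$$\mathbb E\,\frac1\ell\sum_j\pi_j\big(\Sigma(z_j)/p\big)^\sigma\le C.\tag{E.8}$$

By (E.5), the angular derivative $\psi_n'$ of $\arg B_n$ satisfies $\psi'_0=1$ and $\psi'_{n+1}=1+\mathsf p_n\psi'_n$. Thus $\psi'_{p-1}=\Sigma$. The $z_j$ are the solutions of $B_{p-1}=\bar\alpha_{p-1}$. Averaging over $\alpha_{p-1}$ therefore turns $\sum_jF(z_j)$ into $\int F\,\Sigma\,dz$. With all functions evaluated at $z=1$, the left side of (E.8) equals
$$\mathbb E\big[U\,\Pi_\ell\,(\Sigma/p)^\sigma\big],\qquad U=\frac1\ell\sum_{n<\ell}\frac{\Pi_n}{\Pi_\ell}.$$
The variable $U$ is independent of $(\Pi_n)_{n\ge\ell}$, and
$$\Sigma/p\le(U+L)\max_{\ell\le n<p}(n\Pi_n/p).$$
By (E.7), $\|\Pi_n/\Pi_\ell\|_{3/2}\le C\sqrt{\ell/(n+1)}$ for $n<\ell$, so $\|U\|_{3/2}\le C$. Since $L^\sigma\le C$, we get $\mathbb E\,U(U+L)^\sigma\le C$.

Now tilt the probability by $\Pi_\ell$, and write $\tilde{\mathbb E}$ for the new expectation. The $\mathsf p_j$ remain independent. For $s\in\{\sigma,2\sigma\}$ and $n\ge\ell$, formula (E.7) gives
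$$\tilde{\mathbb E}\,\Pi_n^s\asymp(p/n)^{s+s^2}\asymp(p/n)^s .$$
As $n$ decreases, $\Pi_n^\sigma/\tilde{\mathbb E}\Pi_n^\sigma$ is thus a martingale bounded in $L^2$. Doob's inequality gives $\tilde{\mathbb E}\max_n(n\Pi_n/p)^\sigma\le C$. This proves (E.8), and hence (E.2).

### E.4 A cancellation lemma

We use the Burkholder–Rosenthal inequality in the following form (see Pinelis, 1994). Let $\rho\ge2$, and let $d_l$ be martingale differences in a Hilbert space. If their conditional $L^\rho$ norms are bounded by predictable variables $v_l$, then
$$\Big\|\sum_l d_l\Big\|_\rho\le C_\rho\Big\|\Big(\sum_l v_l^2\Big)^{1/2}\Big\|_\rho.\tag{E.9}$$

**Lemma E.2.** Let $\rho\ge2$, let $n$ be large in terms of $\rho$, and let $n\le n'\le\min(4n,p-1)$. For complex $|a|,|b|\le4$, put $\Psi^{a,b}=\prod_{n\le j<n'}(1-\gamma_j)^a(1-\bar\gamma_j)^b$. For every $\mathcal F_n$-measurable $\chi\in L^2(\mathbb T)$, conditionally on $\mathcal F_n$,
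$$\Big\|\int\chi\,(\Psi^{a,b}-\mathbb E\Psi^{a,b})\,dz\Big\|_\rho\le C_\rho\,n^{-1/2}\|\chi\|_{L^2}.$$

*Proof.* Let $\Xi_l^{a,b}$ be the product over $n\le j<l$, divided by its mean. By (E.6), these means have modulus of order one, and $\|\Xi_l^{a,b}(z)\|_\rho\le C$. Moreover,
$$\Xi^{a,b}_{l+1}-\Xi^{a,b}_l=\Xi^{a,b}_l\,(-a\gamma_l-b\bar\gamma_l+\varrho_l),$$
where $\varrho_l$ is a centered function of $\gamma_l$ with $\|\varrho_l\|_\rho\le C/n$. This follows from Taylor's formula on $\{|\gamma_l|\le1/2\}$. The complement has exponentially small probability and is handled by Cauchy–Schwarz and (E.6).

By (E.9), the terms $\varrho_l$ contribute at most $Cn^{-1/2}\|\chi\|_{L^2}$. The terms $\bar\gamma_l$ reduce to the terms $\gamma_l$ by conjugation. The latter contribute
$$-a\sum_l\alpha_lx_l,\qquad x_l=\int\chi\,\Xi_l^{a,b}B_l\,dz .$$
Since $\|\alpha_l\|_\rho\le Cn^{-1/2}$, it suffices by (E.9) to prove $\|(\sum_l|x_l|^2)^{1/2}\|_\rho\le C\|\chi\|_{L^2}$.

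Consider the $L^2(\mathbb T)$-valued martingale $G_l=\chi B_n\Xi_l^{a-1,b+1}$. By (E.5), $|x_l|\le C|\hat G_l(n-l)|$. Let $\mathcal P_jG=(\hat G(n-l)\mathbf 1_{l>j})_{n\le l<n'}$. This is a contraction into $\ell^2$ by Bessel's inequality, and
$$\big(\hat G_l(n-l)\big)_l=\mathcal P_{n-1}G_n+\sum_{n\le j<n'}\mathcal P_j(G_{j+1}-G_j).$$
The sum is an $\ell^2$-valued martingale with at most $3n$ increments. By Minkowski's inequality, their conditional $L^\rho$ norms are at most $Cn^{-1/2}\|G_j\|_{L^2}$. Likewise, $\|G_j\|_{L^2}$ has $L^\rho$ norm at most $C\|\chi\|_{L^2}$. A last application of (E.9) concludes. $\square$

### E.5 The estimate (E.3)

Let $f=\log|\Phi_\ell|^2$, with mean $\bar f_J$ and standard deviation $\mathrm{sd}_J$ on $J$. Let $d_J\ge0$ be the mean on $J$ of $\log(4/|1-\gamma_{p-1}|^2)$. Put
$$\theta_J=\bar f_J-2\,\mathrm{sd}_J-d_J,\qquad D_J=P_J\,e^{-\theta_J}\,\frac{\ell\sqrt L}p .$$
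We claim that, for each $r$,
$$\mathbb P(D_J<c\,x^{-2})\le Cx^{-r}\qquad(x\ge1).\tag{E.10}$$

**Step 1: (E.10) implies (E.3).** Since $\int\log|\Phi_n|\,dz=0$ for all $n\le p$,
$$-\frac1\ell\sum_J\theta_J=\log4+\frac2\ell\sum_J\mathrm{sd}_J .$$
Douglas's formula and the strong Szegő identity (Simon, 2005, Chapter 6) give
$$\sum_J\mathrm{sd}_J^2\le2\pi^2\iint\frac{|f(z)-f(z')|^2}{|z-z'|^2}\,dz\,dz'=4\pi^2\sum_{l\ge1}l|\hat f_l|^2=-4\pi^2\sum_{j<\ell}(j+1)\log(1-|\alpha_j|^2).$$
Each $-(j+1)\log(1-|\alpha_j|^2)$ is a standard exponential variable. So $\ell^{-1}\sum_J\mathrm{sd}_J$ is at most $2\pi$ times the square root of an average of such variables. Consequently, every moment of $\exp(-\ell^{-1}\sum_J\theta_J)$ is bounded.

Applying (E.10) with $5r$ gives $\|D_J^{-1}\|_{2r}\le C$. Hölder's inequality now gives (E.3).

**Step 2: the far tail and the initial set.** Put $K=x^{1/(4r+2)}$ and $W_n=|\Phi_n/\Phi_\ell|^2$. By (E.6), $\mathbb EW_n(z)^{-2r}\le C(n/\ell)^{4r^2}$ for $\ell\le n<p$.

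Suppose $K>p/(16\ell)$. Jensen's inequality gives $P_Je^{-\theta_J}\ge\exp(\ell\int_J\log W_{p-1})$, and then
$$\mathbb ED_J^{-2r}\le C(p/\ell)^{4r^2+2r}\le Cx^r .$$
Markov's inequality proves (E.10) in this case.

Otherwise, put $n_0=\lceil K\ell\rceil\le p/8$ and
$$A=\{z\in J:\ f(z)\ge\bar f_J-2\,\mathrm{sd}_J,\ \ W_{n_0}(z)\ge1/x\}.$$
The first condition holds on at least three quarters of $J$. The second fails at each $z$ with probability at most $Cx^{-r}$. Hence $|A|\ge1/(2\ell)$, except with probability $Cx^{-r}$. We condition on $\mathcal F_{n_0}$ and assume this. On $A$ we have $|\Phi_{n_0}|^2\ge e^{\theta_J}/x$.

**Step 3: a random walk.** For a small absolute $\tau>0$, put $n_{t+1}=\lceil e^\tau n_t\rceil$. Let $t_*$ be the last index with $n_{t_*}\le p/2$. Then $n_{t_*}\ge p/4$ and $t_*\le CL$.

Let $R_t$ be $|\Phi_{n_{t+1}}/\Phi_{n_t}|^2$ divided by its mean, and define
$$\eta_t=\mathbb E[R_t\log R_t],\qquad Y_t=\log R_t-\eta_t,\qquad s_t=\sum_{i<t}Y_i,\qquad N_t=n_0\exp\sum_{i<t}\eta_i .$$
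Thus $\mathbb E[R_tY_t]=0$. By (E.6) and Cauchy's estimates, $\eta_t=\tau+O(1/n_t)$, so $N_t\asymp n_t$. Also, for complex $|a|\le3$,
$$\mathbb E[R_te^{aY_t}]=e^{a^2\tau+O(1/n_t)}.$$
Put $\omega(y)=y^4\cosh2y$. Choosing first $\tau$ small and then $\ell$ large, we obtain
$$\mathbb E\big[R_t\big(Y_t^2/4-\omega(Y_t)\big)\big]\ge\tau/4,\qquad \mathbb E\big[R_t\big(Y_t^2+\omega(Y_t)\big)\big]\le1/4.\tag{E.11}$$

**Step 4: a functional whose drift controls its fluctuations.** The construction is modeled on the traveling wave martingales of branching Brownian motion (Neveu, 1988). Put $\epsilon=L^{-1/2}$ and
$$\kappa(s)=\frac1{e^{-s/2}+e^s},\qquad\vartheta(v)=\frac{\tanh\epsilon v}\epsilon,\qquad u(s)=\int_0^\infty\vartheta(v)\kappa(s+v)\,dv,\qquad g(s)=e^su(s).$$
We have $u\le3/\epsilon$ and $u(s)\le e^{-s}$. For $s\le0$, we also have $u(s)\le C(1+|s|)$. It follows that
$$g\le1,\qquad g\le3e^s/\epsilon,\qquad g^2+(e^s\kappa)^2\le Ce^s\kappa.\tag{E.12}$$
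Since $\vartheta\ge\tanh$, we have $g(0)\ge c$.

Integration by parts gives $u''=\kappa+\int_0^\infty\vartheta''(v)\kappa(\cdot+v)\,dv$. Since $|\kappa'|\le\kappa$ and $-2\epsilon^2\vartheta\le\vartheta''\le0$,
$$|u'|\le u,\qquad u''\ge\kappa-2\epsilon^2u,\qquad|u'''(s+y)|\le e^{|y|}(\kappa+2\epsilon^2u)(s).$$
Use Taylor's formula and the inequality $|y|^3e^{|y|}/6\le y^2/4+\omega(y)$. For all real $s,y$, we get
$$u(s+y)\ge u(s)+u'(s)y+\kappa(s)\big(y^2/4-\omega(y)\big)-2\epsilon^2u(s)\big(y^2+\omega(y)\big).\tag{E.13}$$

Define
$$F_t=N_t\int_Ag(s_t)\,dz,\qquad V_t=N_t\int_Ae^{s_t}\kappa(s_t)\,dz .$$
Then $F_0\ge cK$ and $F_{t+1}=N_t\int_Ae^{s_t}R_t\,u(s_t+Y_t)\,dz$. Insert (E.13), and let $\zeta_t$ be the resulting lower bound minus its conditional mean given $\mathcal F_{n_t}$. By (E.11),
$$F_{t+1}\ge(1-\epsilon^2/2)F_t+\frac\tau4V_t+\zeta_t .$$
The random functions in $\zeta_t$ are derivatives of $a\mapsto R_te^{aY_t}$, of order at most four, at $a\in\{0,\pm2\}$. Lemma E.2 applies to them through Cauchy's formula. By (E.12), their coefficients have squares at most $Ce^{s_t}\kappa(s_t)$. The conditional $L^\rho$ norm of $\zeta_t$ is therefore at most $C\sqrt{V_t}$. We take $\rho=2r(4r+2)$.

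For $t\le t_*$, the numbers $\beta_t=(1-\epsilon^2/2)^{-t}$ lie in $[1,C]$. With $V=\sum_{t<t_*}V_t$,
$$\beta_{t_*}F_{t_*}\ge F_0+\frac\tau4V+\sum_{t<t_*}\beta_{t+1}\zeta_t .$$
Suppose the left side is below $F_0/2$, and choose $i\ge0$ with $2^iF_0\le F_0+V<2^{i+1}F_0$. Then the martingale sum
$$\sum_{t<t_*}\beta_{t+1}\zeta_t\,\mathbf 1\{V_0+\dots+V_t<2^{i+1}F_0\}$$
has modulus at least $c2^iF_0$. By (E.9), its $L^\rho$ norm is at most $C(2^iF_0)^{1/2}$. Markov's inequality, summed over $i$, shows that
$$F_{t_*}\ge cK,\quad\text{except with probability }CK^{-\rho/2}=Cx^{-r}.\tag{E.14}$$

**Step 5: the last block.** Put $n=n_{t_*}$ and $\chi=N_{t_*}g(s_{t_*})\mathbf 1_A$. Then $\int\chi=F_{t_*}$ and $\|\chi\|_{L^2}^2\le CnF_{t_*}$. By (E.6) and (E.12),
$$|\Phi_n|^2=|\Phi_{n_0}|^2\,\frac{n+2}{n_0+2}\,\frac{N_{t_*}}{n_0}\,e^{s_{t_*}}\ \ge\ \frac{c\,\epsilon\,p\,e^{\theta_J}}{x\,n_0^2}\,\chi .$$
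With $n'=p-1$, formula (E.5) gives
$$|\Phi/\Phi_n|^2=2\Psi^{1,1}-2\operatorname{Re}\big(\alpha_{p-1}z^{p-1-n}B_n\Psi^{0,2}\big).$$
Here $\mathbb E\Psi^{1,1}=(p+1)/(n+2)\ge3/2$ and $\mathbb E\Psi^{0,2}=1$. Apply Lemma E.2 to $\chi$ and to $\chi z^{p-1-n}B_n$. Whatever the value of $\alpha_{p-1}$, we obtain
$$\int\chi\,|\Phi/\Phi_n|^2dz\ge F_{t_*}/2,$$
except with conditional probability $CF_{t_*}^{-\rho/2}$.

Combining this with (E.14) gives $D_J\ge c/(xK)\ge c\,x^{-2}$, except with probability $Cx^{-r}$. This proves (E.10) and completes the proof of Proposition 3.6. $\square$

## F Proof of Corollary 3.7

Put $s'=k-p+s$. First let $Z$ be a CUE sample, let $\tau_1\ge\dots\ge\tau_p$ be the eigenvalues of $M(Z)^{-1}$, and put $T'=\sum_{j>s'}\tau_j$. Take
$$m=\max(m_{4r},\lceil4r\rceil)\,\big\lceil(s'+1)(1+\log\mathcal L)\big\rceil .$$
If $m>p/32$, the corollary follows from $A_{\rm eff}\le1$. Otherwise, define
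$$x_0=\frac{m^2}p,\qquad D=\prod_j(1+x_0\tau_j)^{1/m},\qquad\Theta=\frac1{x_0\,e_m(Z)^{1/m}}.$$
We have $D\Theta\ge1$. By (A.3), $\mathbb ED^m\le\sum_im^{2i}/i!^2\le e^{2m}$. By Proposition 3.6, $\|\Theta\|_{4r}\le C\mathcal L$.

For every $y\ge1$,
$$(y/\Theta)^m\le\prod_j(1+x_0y\tau_j)\le y^{s'}D^me^{x_0yT'}.$$
The choice $y=(eD\Theta)^{m/(m-s')}$ gives $1/T'\le my/p$. Since $m/(m-s')\le1+1/\log\mathcal L\le2$, we have $\|y\|_r\le C\mathcal L$. Hence
$$\|1/T'\|_r\le C\,t\,\mathcal L\log\mathcal L.\tag{F.1}$$

For the reference density $e^f$, we may assume $\int f=0$. The coupling of Appendix A then gives $Z\subset X$, where $Z$ has density $e^{\sum_jf(z_j)}/\mathbb Ee^{\sum_jf(z_j)}$ with respect to the CUE. By fact (F1) of Appendix D and Jensen's inequality, this density has second moment at most $\exp(4\sum_{l\ge1}l|\hat f_l|^2)$. Run the argument above with $2r$ and apply Cauchy–Schwarz. This shows that (F.1) still holds, with a constant $C_{r,f}$.

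Any design $X'$ obtained from $X$ by at most $s$ replacements satisfies $M(X')\preceq M(Z)+R$, with $R\succeq0$ of rank at most $s'$. Eigenvalue interlacing gives $\operatorname{Tr}M(X')^{-1}\ge T'$, so $A_{\rm eff}(X')\le1/T'$. Finally, the maximum of $n$ copies of $1/T'$ has mean at most $n^{1/r}\|1/T'\|_r$. $\square$

## References

* E. Aïdékon and Z. Shi. The Seneta–Heyde scaling for the branching random walk. *Annals of Probability*, 2014.
* H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 2013.
* A. Belhadji, R. Bardenet and P. Chainais. Signal reconstruction using determinantal sampling. arXiv:2310.09437, 2023.
* R. Chhaibi and J. Najnudel. On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\le1$). arXiv:1904.00578, 2019.
* M. Dereziński, F. Liang and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.
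* M. Dereziński and M. Warmuth. Subsampling for ridge regression via regularized volume sampling. *AISTATS*, 2018.
* M. Dereziński, M. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018.
* M. Dereziński, M. Warmuth and D. Hsu. Unbiased estimators for random design regression. Preprint, 2019.
* A. Harper. Moments of random multiplicative functions, I: Low moments, better than squareroot cancellation, and critical multiplicative chaos. *Forum of Mathematics, Pi*, 2020.
* J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probability Surveys*, 2006.
* K. Johansson and G. Lambert. Multivariate normal approximation for traces of random unitary matrices. *Annals of Probability*, 2021. Numbering as in arXiv:2002.01879.
* R. Killip and I. Nenciu. Matrix models for circular ensembles. *International Mathematics Research Notices*, 2004.
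* G. Lambert and J. Najnudel. Subcritical multiplicative chaos and the characteristic polynomial of the C$\beta$E. arXiv:2407.19817, 2024.
* G. Lambert, J. Najnudel, E. Paquette and O. Zeitouni. The mass of the critical C$\beta$E chaos. arXiv:2611.38764, 2026.
* J. Neveu. Multiplicative martingales for spatial branching processes. In *Seminar on Stochastic Processes 1987*. Birkhäuser, 1988.
* A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
* A. Nouy and B. Michel. Weighted least-squares approximation with determinantal point processes and generalized volume sampling. arXiv:2312.14057, 2023.
* I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
* A. Poinas and R. Bardenet. On proportional volume sampling for experimental design in general spaces. arXiv:2011.04562, 2020.
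* B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.
* U. Tantipongpipat. $\lambda$-regularized A-optimal design and its approximation by $\lambda$-regularized proportional volume sampling. arXiv:2006.11182, 2020.
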